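# Euler–Lagrange Conditions for Neutral Functional-Differential Inclusions by a Single Penalization

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the Euler–Lagrange conditions of Mordukhovich and Wang for endpoint-constrained neutral functional-differential inclusions that are linear in the delayed velocity. The velocity sets are closed, bounded, Lipschitzian in the states and measurable in time, and the costs are Lipschitzian in the states. The proof uses one application of Ekeland's principle and one passage to the limit. It needs neither convexity nor relaxation stability, and it also yields the maximum condition. The original statement requires three corrections, concerning the jumps of one adjoint arc, the transversality condition at the initial time, and the regularity of the costs. We prove the corrected theorem and show by examples that each correction is necessary.

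**Key words.** Optimal control, neutral functional-differential inclusions, Ekeland's principle, decoupling, Euler–Lagrange inclusion.

**AMS subject classification.** 49K21, 49J52, 34K40.

## 1. Introduction

We are concerned with the following problem (P): minimize

$$J[x]:=\varphi(x(a),x(b))+\int_a^b f(x(t),x(t-\Delta),t)\,dt \tag{1.1}$$

subject to

$$\begin{cases}\dot x(t)-A\dot x(t-\Delta)\in F(x(t),x(t-\Delta),t)&\text{a.e. }t\in[a,b],\\ x(t)=c(t),&t\in[a-\Delta,a),\end{cases} \tag{1.2}$$

$$(x(a),x(b))\in\Omega. \tag{1.3}$$

Here $\Delta>0$, $A$ is an $n\times n$ matrix, and $\Omega\subset\mathbb R^{2n}$ is closed. An arc $x:[a-\Delta,b]\to\mathbb R^n$ may jump at $a$, and it is absolutely continuous on $[a-\Delta,a)$ and on $[a,b]$.

Our aim is a simple proof of the main theorem of Mordukhovich and Wang [10, Theorem 5.1], which gives necessary conditions for (P) in Euler–Lagrange form. That theorem is false as printed, and we amend it in three places.

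1. The adjoint arc $p$ must be allowed to jump at the points $b-j\Delta$. It is the combination $p(t)-A^*p(t+\Delta)$ that is absolutely continuous on $[a,b]$.
2. The transversality condition at $a$ must contain a term involving $A^*$.
3. The costs must be Lipschitzian in the states. The proof in [10] uses this, although the statement lists only continuity.

Examples 5.2 and 5.3 show that none of these amendments can be omitted. In all other respects Theorem 5.1 below is at least as strong as the original. It drops relaxation stability, requires only measurability in time, uses the basic normal cone and subdifferential in place of their larger extended versions, and includes the maximum condition.

The proof in [10], like those in [9] for ordinary inclusions and in [11] for neutral inclusions in Hale form, proceeds by discrete approximations. It requires strong approximation of trajectories, strong convergence of discrete minimizers, a discrete multiplier rule, and coderivative estimates. For ordinary nonconvex inclusions, proofs without relaxation stability are due to Ioffe [6], Vinter and Zheng [15], and Clarke [4]. One could try to reduce (P) to their theorems by the method of steps, but the work would then lie in those theorems. Their proofs, which also cover unbounded velocity sets, have two layers. Necessary conditions for a nonsmooth Bolza problem are first established by a limiting argument, or taken from Ioffe and Rockafellar [7]. They are then applied to penalized problems, and a second limit is taken.

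The argument below has one layer. The unknown is a measurable selection of the *graph* of $F$, so the only constraints left to penalize are affine. We apply Ekeland's principle to the Hilbert norm of the vector formed by the cost excess and the affine residuals. This vector, normalized, is the multiplier. A needle variation then gives one finite-dimensional inequality, (4.10), from which the Euler–Lagrange inclusion, the maximum condition and the bound on the multipliers all follow. No necessary condition for any dynamic problem is quoted. We use no discretization, relaxation theorem, Filippov approximation theorem or coderivative criterion, and there is no separate abnormal case.

The individual devices are known. Decoupling the state from a free copy of it is due to Clarke [3]. It was extended to delay and neutral Bolza problems by Ortiz and Wolenski [13] and Ortiz [12]. The closest method is that of Vinter and Zheng [15], who combine a quadratic decoupling penalty with Ekeland's principle in their first layer. Applying that principle to a shifted cost goes back to Clarke [2], and the Hilbert-norm form of this device is standard in proofs of the maximum principle [1, 8]. The simplification comes from doing both in the same penalization, on selections of the graph.

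Section 2 constructs the approximate minimizers. Section 3 lists the finite-dimensional tools. Section 4 derives necessary conditions for the approximate minimizers, and Section 5 contains the main theorem and the examples.

Throughout, $\mathbb B$ is the closed Euclidean unit ball, $A^*$ is the transpose of $A$, $|A|$ is its operator norm, $s^+:=\max\{s,0\}$, and $\|\cdot\|_\nu$ is the $L^\nu$-norm on $[a,b]$. We merge the two state arguments of $F$ and $f$ into $y\in\mathbb R^{2n}$, and put

$$\kappa:=1+\sum_{1\le j\le (b-a)/\Delta}|A|^j .$$

## 2. Construction of Decoupled Approximations

Fix an optimal solution $\bar x$ to (P) with finite cost, and write

$$\bar e:=(\bar x(a),\bar x(b)),\quad \bar y(t):=(\bar x(t),\bar x(t-\Delta)),\quad \bar v(t):=\dot{\bar x}(t)-A\dot{\bar x}(t-\Delta),\quad \bar z:=(\bar y,\bar v).$$

We assume that the following hold for some open set $U\supset\bar x([a-\Delta,b])$ and some constants $m,\ell>0$.

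**(H1)** For $y,y'\in U\times U$ and $t\in[a,b]$, the set $F(y,t)$ is a closed subset of $m\mathbb B$, and $F(y,t)\subset F(y',t)+\ell|y-y'|\mathbb B$.

**(H2)** The function $t\mapsto\operatorname{dist}(v,F(y,t))$ is Lebesgue measurable for all $y\in U\times U$ and $v\in\mathbb R^n$.

**(H3)** The history $c$ is absolutely continuous on $[a-\Delta,a]$.

**(H4)** The function $\varphi$ is $\ell$-Lipschitzian on a closed ball $V$ of positive radius centered at $\bar e$. The function $f$ is measurable in $t$ and $\ell$-Lipschitzian in $y\in U\times U$.

The almost everywhere continuity in $t$ assumed in [10] implies both measurability requirements. We discard the null set of $t$ on which $\bar x$ does not satisfy the inclusion in (1.2). For the remaining $t$, (H1) shows that $F(\cdot,t)$ has nonempty values on $U\times U$.

Let $\delta(s):=\frac12\min\{1,\operatorname{dist}(\bar x(s),\mathbb R^n\setminus U)\}$. This function is positive on $[a-\Delta,b]$ and has a positive minimum $\delta_0$ on $[a,b]$. Define

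$$T(t):=(\bar x(t)+\delta(t)\mathbb B)\times(\bar x(t-\Delta)+\delta(t-\Delta)\mathbb B),\qquad G(t):=\{(y,v)\mid y\in T(t),\ v\in F(y,t)\}.$$

The sets $G(t)$ are nonempty, closed and uniformly bounded. The graph of $G$ is Lebesgue–Borel measurable, because $\operatorname{dist}(v,F(y,t))$ is measurable in $t$ and continuous in $(y,v)$. A mapping with nonempty closed values and such a graph has a Castaing representation [14, Theorems 14.5 and 14.8]. That is, there are measurable selections $z^i=(y^i,v^i)$ of $G$, $i\in\mathbb N$, whose values at each $t$ are dense in $G(t)$.

Let $M$ be the set of pairs $(e,z)$, where $e=(e_0,e_1)\in\Omega\cap V$ and $z=(y,v)$ is a measurable selection of $G$. As a closed subset of $\mathbb R^{2n}\times L^1$, it is complete in the metric

$$d\big((e,z),(e',z')\big):=|e'-e|+\|z'-z\|_1 .$$

The *state* of $(e,z)$ is the arc $x$ determined, in steps of length $\Delta$, by

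$$x=c\ \text{ on }[a-\Delta,a),\qquad x(a)=e_0,\qquad \dot x(t)-A\dot x(t-\Delta)=v(t)\quad\text{a.e. }t\in[a,b].$$

Put $X(t):=(x(t),x(t-\Delta))$ and $I(e,z):=\varphi(e)+\int_a^b f(y(t),t)\,dt$. We do not require that $y=X$ or $e_1=x(b)$.

For two elements of $M$ at distance $d$, the difference $h=x'-x$ of their states vanishes on $[a-\Delta,a)$ and satisfies

$$\dot h(t)=\sum_{j\ge0,\ t-j\Delta\ge a}A^j(v'-v)(t-j\Delta)\quad\text{a.e. }t\in[a,b].$$

This formula and (H4) give

$$\|h\|_\infty\le\kappa d,\qquad |I(e',z')-I(e,z)|\le\ell d. \tag{2.1}$$

For $\varepsilon>0$ define a mapping from $M$ to the Hilbert space $\mathbb R\times L^2([a,b];\mathbb R^{2n})\times\mathbb R^n$ by

$$\Theta_\varepsilon(e,z):=\Big(\big(I(e,z)-J[\bar x]+\varepsilon^2\big)^+,\ X-y,\ e_1-x(b)\Big).$$

**Proposition 2.1.** *Under (H1)–(H4), for every $\varepsilon>0$ there is $(e,z)\in M$ within distance $\varepsilon$ of $(\bar e,\bar z)$ such that*

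$$0<\|\Theta_\varepsilon(e,z)\|\le\|\Theta_\varepsilon(e',z')\|+\varepsilon\, d\big((e,z),(e',z')\big)\quad\text{for all }(e',z')\in M. \tag{2.2}$$

*Proof.* Ekeland's principle [5] states that if $\Phi\ge0$ is continuous on a complete metric space and $\Phi(\bar\omega)\le\varepsilon^2$, then some $\omega$ with $d(\omega,\bar\omega)\le\varepsilon$ minimizes $\Phi+\varepsilon d(\cdot,\omega)$. Take $\Phi=\|\Theta_\varepsilon\|$. It is continuous by (2.1) and the uniform boundedness of the selections, and $\Phi(\bar e,\bar z)=\varepsilon^2$.

If $\Theta_\varepsilon(e,z)$ were zero, the state $x$ would be feasible for (P) with $J[x]\le J[\bar x]-\varepsilon^2$, contrary to optimality. ∎

## 3. Tools of Variational Analysis

A vector $\zeta$ is a Fréchet normal to $S\subset\mathbb R^N$ at $z\in S$ if $\langle\zeta,z'-z\rangle\le o(|z'-z|)$ for $z'\in S$. The *basic normal cone* $N(z;S)$ consists of the limits of Fréchet normals at points of $S$ tending to $z$. The *basic subdifferential* of a function $g$ is

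$$\partial g(z):=\{\zeta\mid(\zeta,-1)\in N((z,g(z));\operatorname{epi}g)\}.$$

We write $\partial f(y,t)$ for the subdifferential with respect to $y$. The extended objects $\widetilde N$ and $\widetilde\partial$ of [10] also allow $t$ to vary in the limit, so they contain $N$ and $\partial$.

We need two textbook facts. In both, $S$ is closed near $z\in S$, $g$ is Lipschitzian near $z$, and $\lambda,\varepsilon\ge0$.

*Fermat rule* [14, 10.1, 10.9 and 10.10]. If $\psi$ is $C^1$ and $z$ locally minimizes $\lambda g+\psi+\varepsilon|\cdot-z|$ over $S$, then

$$-\nabla\psi(z)\in\lambda\partial g(z)+N(z;S)+\varepsilon\mathbb B .$$

*Robustness* [14, 6.6, 8.7 and 9.13]. Suppose that $\zeta_k\in\lambda_k\partial g(z_k)+N(z_k;S)$ with $z_k\in S$ and $\lambda_k\ge0$, and that $(\zeta_k,\lambda_k,z_k)\to(\zeta,\lambda,z)$. Then $\zeta\in\lambda\partial g(z)+N(z;S)$. Indeed, $\partial g$ is bounded near $z$, and both $\partial g$ and $N(\cdot;S)$ have locally closed graphs.

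The following standard lemma accounts for the convex hull in the Euler–Lagrange inclusion.

**Lemma 3.1.** *Let $\xi_k$ be bounded in $L^\infty([a,b];\mathbb R^N)$ and converge weakly in $L^2$ to $\xi$. Then $\xi(t)\in\operatorname{co}L(t)$ for a.e. $t$, where $L(t)$ is the set of cluster points of the sequence $\xi_k(t)$.*

*Proof.* For $\eta\in\mathbb Q^N$ and measurable $E\subset[a,b]$, Fatou's lemma gives $\int_E\langle\eta,\xi\rangle\,dt\le\int_E\limsup_k\langle\eta,\xi_k\rangle\,dt$. Hence, for a.e. $t$, the set $L(t)$ is nonempty and compact and

$$\langle\eta,\xi(t)\rangle\le\limsup_k\langle\eta,\xi_k(t)\rangle=\max_{\zeta\in L(t)}\langle\eta,\zeta\rangle\quad\text{for all }\eta\in\mathbb Q^N.$$

By continuity this holds for all $\eta\in\mathbb R^N$, and the separation theorem gives the claim. ∎

## 4. Necessary Conditions for Decoupled Approximations

Let $\beta\in\mathbb R^n$ and $\xi=(u,w)\in L^2([a,b];\mathbb R^{2n})$, with $\xi$ extended by zero beyond $b$. The *adjoint arcs generated by* $(\xi,\beta)$ are

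$$p(t):=\sum_{\substack{j\ge0\\ t+j\Delta\le b}}(A^*)^j\Big(\beta-\int_{t+j\Delta}^b u\,ds\Big),\qquad q(t):=-\sum_{\substack{j\ge1\\ t+j\Delta\le b}}(A^*)^{j-1}\int_{t+j\Delta}^b w\,ds, \tag{4.1}$$

defined for $t\ge a$ and $t\ge a-\Delta$, respectively. Thus $p(b)=\beta$, $p(t)=0$ for $t>b$, and $q(t)=0$ for $t\ge b-\Delta$. The arc $q$ is absolutely continuous, since its $j$th term vanishes at $t=b-j\Delta$. Shifting the index gives

$$p(t)-A^*p(t+\Delta)=\beta-\int_t^b u\,ds,\qquad q(t-\Delta)-A^*q(t)=-\int_t^b w\,ds,\qquad t\in[a,b]. \tag{4.2}$$

Put $r:=p+q$ and $\pi(t):=r(t)-A^*r(t+\Delta)$. By (4.2) and (4.1), for $t\in[a,b]$ we have

$$\pi(t)=\beta-\int_t^b\big(u(s)+w(s+\Delta)\big)ds,\qquad |r(t)|\le\kappa\Big(|\beta|+2\int_t^b|\xi|\,ds\Big). \tag{4.3}$$

If $h$ vanishes on $[a-\Delta,a)$ and is absolutely continuous on $[a,b]$, then

$$\int_a^b\big\langle\xi(t),(h(t),h(t-\Delta))\big\rangle dt+\int_a^b\big\langle r(t),\dot h(t)-A\dot h(t-\Delta)\big\rangle dt=\langle\beta,h(b)\rangle-\langle\pi(a),h(a)\rangle. \tag{4.4}$$

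To see this, shift the variable in the delayed terms. The two integrals become $\int_a^b\langle\dot\pi,h\rangle dt$ and $\int_a^b\langle\pi,\dot h\rangle dt$, and $\pi(b)=\beta$.

**Theorem 4.1.** *Assume (H1)–(H4), and let $\varepsilon>0$ be smaller than both $\delta_0/\kappa$ and the radius of $V$. Take $(e,z)$, with $z=(y,v)$, from Proposition 2.1. Set*

$$\rho:=\|\Theta_\varepsilon(e,z)\|,\qquad(\lambda,\xi,\beta):=\Theta_\varepsilon(e,z)/\rho,$$

*and let $r,\pi$ be generated by $(\xi,\beta)$. Then $\lambda\ge0$,*

$$(\pi(a),-\beta)\in\lambda\partial\varphi(e)+N(e;\Omega)+\varepsilon\mathbb B, \tag{4.5}$$

*and for a.e. $t\in[a,b]$ one has*

$$(\xi(t),r(t))\in\lambda(\partial f(y(t),t),0)+N(z(t);\operatorname{gph}F(\cdot,t))+\varepsilon\mathbb B\quad\text{if }y(t)\in\operatorname{int}T(t), \tag{4.6}$$

$$\langle r(t),v'-v(t)\rangle\le2m\varepsilon\quad\text{for all }v'\in F(y(t),t), \tag{4.7}$$

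$$|\xi(t)|\le2\big(\ell\lambda+\ell|r(t)|+(1+\ell)\varepsilon\big). \tag{4.8}$$

*Proof.* The first component of $\Theta:=\Theta_\varepsilon(e,z)$ is nonnegative, so $\lambda\ge0$. Let $(e',z')\in M$ be at distance $d$ from $(e,z)$. Mark its data by primes, and put $h:=x'-x$ and

$$D:=\big(I'-I,\ (X'-X)-(y'-y),\ e_1'-e_1-h(b)\big).$$

Since $(s+\sigma)^+\le|s^++\sigma|$ for all real $s$ and $\sigma$, we have

$$\|\Theta'\|\le\|\Theta+D\|\le\frac{\rho^2+\|\Theta+D\|^2}{2\rho}=\rho+\big\langle(\lambda,\xi,\beta),D\big\rangle+\frac{\|D\|^2}{2\rho}.$$

Insert this in (2.2), and eliminate $h$ from the inner product by (4.4). The result is

$$0\le\lambda(I'-I)-\big\langle(\pi(a),-\beta),e'-e\big\rangle-\int_a^b\big\langle(\xi,r),z'-z\big\rangle dt+\frac{\|D\|^2}{2\rho}+\varepsilon d. \tag{4.9}$$

*Variation of the endpoints.* Take $z'=z$. By (2.1), $\|D\|^2\le K|e'-e|^2$ for a constant $K$. Since $e\in\operatorname{int}V$, (4.9) shows that $e$ locally minimizes

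$$e'\mapsto\lambda\varphi(e')-\big\langle(\pi(a),-\beta),e'\big\rangle+\frac{K}{2\rho}|e'-e|^2+\varepsilon|e'-e|$$

over $\Omega$. The Fermat rule gives (4.5).

*Variation of the selection.* We claim that, for a.e. $t$ and every point $z'=(y',v')\in G(t)$,

$$\Lambda(z',t):=\lambda\big(f(y',t)-f(y(t),t)\big)-\big\langle(\xi(t),r(t)),z'-z(t)\big\rangle+\frac{|y'-y(t)|^2}{2\rho}+\varepsilon|z'-z(t)|\ \ge0. \tag{4.10}$$

In (4.9) take $e'=e$ and the selection equal to $z^i$ on $[t,t+\sigma]\subset[a,b]$ and to $z$ elsewhere. Let $\sigma\downarrow0$, with $\varepsilon$ and $\rho$ fixed. Then $d=O(\sigma)$, so $I'-I$ and $\|h\|_\infty$ are $O(\sigma)$ by (2.1). Consequently

$$\|D\|^2=\int_t^{t+\sigma}|y^i-y|^2ds+O(\sigma^2),$$

and (4.9) becomes

$$0\le\int_t^{t+\sigma}\Lambda(z^i(s),s)\,ds+O(\sigma^2).$$

The integrand is bounded and measurable, so Lebesgue's differentiation theorem gives $\Lambda(z^i(t),t)\ge0$ for a.e. $t$. The countably many points $z^i(t)$ are dense in $G(t)$, and $\Lambda(\cdot,t)$ is continuous. This proves (4.10).

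*Consequences of (4.10).* Since $\Lambda(z(t),t)=0$, the point $z(t)$ minimizes $\Lambda(\cdot,t)$ over $G(t)$. If $y(t)\in\operatorname{int}T(t)$, then $G(t)$ coincides with $\operatorname{gph}F(\cdot,t)$ near $z(t)$, and the Fermat rule gives (4.6). The choice $y'=y(t)$ in (4.10) gives (4.7).

Finally choose $y'=X(t)=y(t)+\rho\xi(t)$. This point lies in $T(t)$, because $x=\bar x$ on $[a-\Delta,a)$ and $|x-\bar x|\le\kappa\varepsilon<\delta_0$ on $[a,b]$. By (H1) there is $v'\in F(y',t)$ with $|v'-v(t)|\le\ell\rho|\xi(t)|$. Then (4.10) yields

$$0\le\rho|\xi(t)|\Big(\ell\lambda-|\xi(t)|+\ell|r(t)|+\tfrac12|\xi(t)|+(1+\ell)\varepsilon\Big),$$

which implies (4.8). ∎

## 5. Necessary Optimality Conditions for Neutral Inclusions

We can now prove the main result. As before, $q$ is understood to vanish beyond $b$.

**Theorem 5.1.** *Let $\bar x$ be an optimal solution to (P) with finite cost, and assume (H1)–(H4). Then there are $\lambda\ge0$, an absolutely continuous arc $q:[a-\Delta,b]\to\mathbb R^n$, and a piecewise absolutely continuous arc $p:[a,b+\Delta]\to\mathbb R^n$ such that $p(t)-A^*p(t+\Delta)$ is absolutely continuous on $[a,b]$ and*

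$$\lambda+|p(b)|=1, \tag{5.1}$$

$$p(t)=0,\quad t\in(b,b+\Delta], \tag{5.2}$$

$$q(t)=0,\quad t\in(b-\Delta,b], \tag{5.3}$$

$$\Big(p(a)+q(a)-A^*\big[p(a+\Delta)+q(a+\Delta)\big],\,-p(b)\Big)\in\lambda\partial\varphi(\bar e)+N(\bar e;\Omega). \tag{5.4}$$

*For a.e. $t\in[a,b]$ they satisfy the Euler–Lagrange inclusion*

$$\begin{aligned}&\big(\dot p(t)-A^*\dot p(t+\Delta),\ \dot q(t-\Delta)-A^*\dot q(t)\big)\\ &\quad\in\operatorname{co}\Big\{(u,w)\ \Big|\ (u,w,p(t)+q(t))\in\lambda(\partial f(\bar y(t),t),0)+N(\bar z(t);\operatorname{gph}F(\cdot,t))\Big\}\end{aligned} \tag{5.5}$$

*and the maximum condition*

$$\langle p(t)+q(t),\bar v(t)\rangle=\max_{v\in F(\bar y(t),t)}\langle p(t)+q(t),v\rangle. \tag{5.6}$$

*The arc $p$ is left-continuous. Its only possible jumps are at the points $t_j=b-j\Delta\ge a$, $j=0,1,\dots$, where $p(t_j)-p(t_j+)=(A^*)^jp(b)$.*

*Proof.* Apply Theorem 4.1 along a sequence $\varepsilon_k\downarrow0$, and index the resulting objects by $k$. Then $e_k\to\bar e$, $z_k\to\bar z$ in $L^1$, and $(\lambda_k,\xi_k,\beta_k)$ is a unit vector. After passing to a subsequence,

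$$z_k\to\bar z\ \text{ a.e.},\qquad\lambda_k\to\lambda\ge0,\qquad\beta_k\to\beta,\qquad\xi_k\to\xi\ \text{ weakly in }L^2 .$$

Let $p,q,r,\pi$ be generated by $(\xi,\beta)$. Formulas (4.1) and (4.2) give (5.2), (5.3), $p(b)=\beta$, and all the assertions about continuity and jumps. They also show that $r_k(t)\to r(t)$ and $\pi_k(t)\to\pi(t)$ for every $t\in[a,b]$.

*Nontriviality.* By (4.8) and (4.3), there is a constant $C$ independent of $k$ such that

$$|\xi_k(t)|\le C\Big(\lambda_k+|\beta_k|+\varepsilon_k+\int_t^b|\xi_k|\,ds\Big)\quad\text{a.e. }t\in[a,b].$$

Gronwall's inequality yields

$$\|\xi_k\|_\infty\le Ce^{C(b-a)}\big(\lambda_k+|\beta_k|+\varepsilon_k\big).$$

Thus $\xi_k$ is bounded in $L^\infty$. Moreover $\lambda+|\beta|>0$, since otherwise the unit vectors $(\lambda_k,\xi_k,\beta_k)$ would tend to zero in norm.

*Passage to the limit.* Robustness turns (4.5) into (5.4). For a.e. $t$ we have $y_k(t)\to\bar y(t)\in\operatorname{int}T(t)$, so (4.6) applies at this $t$ for all large $k$. By robustness, every cluster point of $\xi_k(t)$ belongs to the set in braces in (5.5). Lemma 3.1 places $\xi(t)$ in the convex hull of that set. By (4.2), $\xi(t)$ is a.e. the left-hand side of (5.5).

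For the same $t$ and any $v\in F(\bar y(t),t)$, (H1) provides $v_k'\in F(y_k(t),t)$ with $v_k'\to v$. Then (4.7) gives $\langle r(t),v-\bar v(t)\rangle\le0$ in the limit, which proves (5.6).

Dividing $(\lambda,p,q)$ by $\lambda+|\beta|$ preserves all these conditions and gives (5.1). ∎

Since $N\subset\widetilde N$ and $\partial f\subset\widetilde\partial f$, inclusion (5.5) implies the Euler–Lagrange inclusion of [10, Theorem 5.1]. Conditions (5.1)–(5.3) are the same as there. The Hamiltonian form of [10, Theorem 5.2] is deduced there from the Euler–Lagrange form by a separate dualization step, which we do not revisit.

The statement in [10] also asserts that $p$ is absolutely continuous, and in place of (5.4) it has

$$(p(a)+q(a),-p(b))\in\lambda\partial\varphi(\bar e)+N(\bar e;\Omega). \tag{5.7}$$

We read the first assertion as absolute continuity on $[a,b]$, since continuity across $b$ would force $p(b)=0$. Both assertions follow from Theorem 5.1 when $A^*p(b)=0$ and $A^*(p+q)(a+\Delta)=0$, and in particular when $A=0$. In general each of them fails, even for a linear convex problem.

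**Example 5.2.** Let $n=1$, $[a,b]=[0,3]$, $\Delta=2$, $A=-2$, and

$$c=0,\qquad F\equiv[-1,1],\qquad f=0,\qquad\varphi(x_0,x_1)=x_1-x_0,\qquad\Omega=\mathbb R^2 .$$

All hypotheses of [10] hold, including relaxation stability, because $F$ is convex-valued. With $v(t)=\dot x(t)+2\dot x(t-2)$ one finds

$$J[x]=-\int_0^1v\,dt+\int_1^3v\,dt .$$

So the arc with $\bar x(0)=0$, $\bar v=1$ on $(0,1)$ and $\bar v=-1$ on $(1,3)$ is optimal. The data do not depend on $t$, so the basic and extended constructions agree.

Suppose that $(\lambda,p,q)$ satisfies (5.1)–(5.3), (5.5), and the terminal condition $-p(3)=\lambda$ common to (5.4) and (5.7). Then $\lambda=\frac12$, and $r=p+q$ satisfies $r(3)=-\frac12$. Since $\operatorname{gph}F=\mathbb R^2\times[-1,1]$, inclusion (5.5) implies that $r\ge0$ a.e. on $(0,1)$ and that

$$\dot p(t)+2\dot p(t+2)=0,\qquad\dot q(t-2)+2\dot q(t)=0\quad\text{a.e. }t\in[0,3].$$

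Working backward from (5.2) and (5.3), we get $\dot r=0$ a.e. on $[0,3]$.

- If $p$ and $q$ were absolutely continuous on $[0,3]$, then $r\equiv-\frac12$, which contradicts $r\ge0$ a.e. on $(0,1)$. A jump is therefore unavoidable, whatever condition is imposed at $t=0$.
- If a jump at $b-\Delta=1$ is allowed, then $r$ is a nonnegative constant on $[0,1)$. But (5.7) requires $r(0)=-\lambda=-\frac12$, so (5.7) still fails.

The conclusions of Theorem 5.1 hold with $\lambda=\frac12$, $q=0$, $p=\frac12$ on $[0,1]$, and $p=-\frac12$ on $(1,3]$. In particular $p(0)+2p(2)=-\lambda$, as (5.4) requires.

**Example 5.3.** Continuity of the costs cannot replace the Lipschitz conditions in (H4). Let $n=1$, $A=0$, $c=0$, $F\equiv\{0\}$ and $\Omega=\{0\}\times\mathbb R$. The only feasible arc is $\bar x=0$, and (5.4) coincides with (5.7).

First take $f=0$ and $\varphi(x_0,x_1)=x_1^{1/3}$. Then $\partial\varphi(0,0)=\emptyset$, so transversality excludes $\lambda>0$. For $\lambda=0$ it forces $p(b)=0$, even under the convention $0\cdot\emptyset=\{0\}$. This contradicts (5.1).

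Next take $\varphi=0$ and $f(y_1,y_2,t)=y_1^{1/3}$. Transversality gives $p(b)=0$, so $\lambda=1$. Both the basic and the extended subdifferential of $f$ at $y=0$ are empty, so the Euler–Lagrange inclusion fails.
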